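\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ti}{T^s_{X_i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Redundancy Number: A Dichotomy for Structural Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural sensitivity analysis withholds predictors, refits a metamodel, and records the change in predictive loss. We ask when a few such refits can speak for all $2^p$ predictor subsets. The answer depends on one invariant of the model class, its redundancy number $r$. If $r$ is finite, leave-at-most-$r$-out losses and trigger indices control the cost of discarding any set of inputs, up to polynomial factors. Moreover, $\mathrm{poly}(k)\log p$ accurate refits find $k$ inputs whose excess risk is within a factor $\mathrm{poly}(k)$ of the best possible. If $r$ is infinite and the class has two closure properties, as the independent-input models for any fixed loss do, every monotone zero--one sensitivity profile occurs in the limit. Screening then fails, and selection requires essentially exhaustive search. For independent inputs and unrestricted noise, we compute $r$ for all coercive convex residual losses and all losses for a binary response, where it is $1$ or $\infty$, and we give losses attaining every finite value. For squared loss and Gaussian inputs with bounded spectrum and $d$ near-collinearities, $r=d+1$.
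\end{abstract}

\section{Introduction}
\label{sec:intro}

Global Sensitivity Analysis (GSA) is used to decide which inputs of a system matter and which can be set aside. With observational data the analyst cannot choose the values of the inputs, but can still withhold some of them from a learning algorithm and measure how prediction deteriorates. Leave-one-covariate-out importance \citep{lei2018} and the trigger indices of \citet{becker2021} and \citet{vannucci2026} summarize this experiment.

\citet{vannucci2026} proves that, for squared loss and independent inputs, an irrelevant input has trigger index zero. Three questions are left open there: whether the converse holds, how the index behaves under dependence and predictive redundancy, and what changes when another feature of the output distribution is targeted. They share a practical concern. Only a tiny fraction of the $2^p$ predictor subsets is ever fitted, yet the results are used to discard many inputs at once. One needs to know for which losses and input laws this is justified.

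Earlier work offers sufficient conditions and isolated obstructions. For independent inputs, the cost of discarding inputs is subadditive for variance \citep{efron1981} and for a class of entropies \citep{latala2000}, and inputs are informational complements when the loss has a jointly convex Bregman divergence \citep{chen2016}. Greedy selection has guarantees under weak submodularity \citep{elenberg2018}, a condition that pure interactions violate. For strictly positive distributions, the inputs on which the Bayes classifier depends can be found consistently in polynomial time \citep{nilsson2007}, but this does not quantify the cost of keeping fewer. In the other direction, \citet{cover1977} realize every monotone ordering of Bayes errors when the inputs may be dependent, and \citet{chen2016} prove hardness of selection with independent inputs for specially constructed decision problems. These results do not decide the question for a given loss.

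In this paper we introduce the \emph{redundancy number} $r$ of a class of models. It is the largest number of disjoint groups of inputs that can each deliver almost all of their joint predictive value. We prove that there is no middle ground. When $r$ is finite, screening is valid up to polynomial factors, and approximate best-subset selection takes a number of refits logarithmic in $p$. When $r$ is infinite and the class is closed in a sense made precise below, monotonicity is the only constraint on the profile of risks, and both guarantees fail.

We then compute $r$. With independent inputs and no restriction on the conditional law of the response, the squared, expectile and logarithmic losses have $r=1$. The absolute, quantile, Huber, zero--one, hinge and exponential losses have $r=\infty$, so for them independence gives no worst-case protection. Intermediate values arise from responses with several acceptable labels and from collinear inputs. Our results concern population risks and numbers of refits, not sample sizes.

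Section~\ref{sec:background} fixes notation. Section~\ref{sec:dichotomy} proves the dichotomy. Section~\ref{sec:values} computes redundancy numbers, and Section~\ref{sec:conclusion} discusses limitations and open problems.

\section{Loss-Based Global Sensitivity Analysis}
\label{sec:background}

A \emph{model} consists of inputs $X_1,\ldots,X_p$, a response $Y$, a measurable loss $\ell(a,y)\in[0,\infty)$, and a stratum variable $W$ that is available in every fit. A model is \emph{unstratified} if $W$ is constant. All spaces, including the space of predictions $a$, are standard Borel. For $S\subseteq[p]=\{1,\ldots,p\}$ let
\[
R(S)=\inf_a \E\,\ell\bigl(a(W,X_S),Y\bigr),
\]
where the infimum is over measurable predictors. We assume $R(\emptyset)<\infty$. The function $R$ is nonincreasing. Put
\[
\tau(B)=R([p]\setminus B)-R([p]),\qquad
\Delta=\tau([p]),\qquad
\pi(S)=\frac{R(\emptyset)-R(S)}{\Delta}.
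\]
Thus $\tau(B)$ is the cost of discarding $B$ and $\Delta$ is the total predictive value of the inputs. When $\Delta>0$ we call $\pi$ the \emph{sensitivity profile}. For squared loss and unstratified independent inputs, $\pi(\{i\})$ and $\tau(\{i\})/\Delta$ are the first-order and total Sobol' indices of $\E[Y\mid X]$. Other losses give, up to normalization, the measures of \citet{borgonovo2021} and \citet{fissler2023}.

The trigger index uses a random subset $\gamma$. Its size is uniform on $\{2,\ldots,p-1\}$, and given its size it is uniformly distributed. With $q=\sqrt R$,
\[
\Ti=\frac{\E\{q(\gamma\triangle\{i\})-q(\gamma)\}^2}{4\,\Var\, q(\gamma)},
\]
whenever the denominator is positive. For squared loss this is the population index of \citet{vannucci2026}.

A \emph{refit of accuracy $\eta$} takes a set $S$ and returns a number within $\eta$ of $R(S)$. The errors are otherwise arbitrary, and the sets may be chosen adaptively.

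\section{Redundancy and Structural Sensitivity}
\label{sec:dichotomy}

Let $\M$ be a class of models, in which $p$ may vary and some model has $\Delta>0$.

\begin{definition}[Redundancy number]
The class $\M$ satisfies $(H_m)$ if there is a constant $K\ge2$ such that, for every model in $\M$ and all pairwise disjoint $D,B_1,\ldots,B_m\subseteq[p]$ with union $D^+$,
\begin{equation}
R(D)-R(D^+)\le K\max_{j\le m}\{R(D\cup B_j)-R(D^+)\}.
\label{eq:H}
\end{equation}
The redundancy number $r(\M)$ is the least $r$ for which $(H_{r+1})$ holds, and is $\infty$ if there is none.
\end{definition}

Property $(H_1)$ fails, and merging two groups shows that $(H_m)$ implies $(H_{m+1})$. Hence $(H_m)$ fails exactly when $m\le r$. Condition~\eqref{eq:H} is weak: it asks only that one of the $m$ groups miss a fixed fraction of their joint value.

\subsection{Finite Redundancy}
\label{sec:finite}

The next theorem needs no assumption on the loss or the dependence beyond $r<\infty$. Write $\opt_k=\min_{|A|\le k}\{R(A)-R([p])\}$.

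\begin{theorem}
\label{thm:finite}
Let $r=r(\M)<\infty$, let $K$ be the constant in $(H_{r+1})$, and put $\beta=2(r+1)\log K$. Every model in $\M$ has the following properties.
\begin{enumerate}
\item[(a)] For disjoint $G_1,\ldots,G_n\subseteq[p]$,
\[
\tau(G_1\cup\cdots\cup G_n)\le n^\beta\max_{e\subseteq[n],\,|e|\le r}\tau\Bigl(\bigcup_{i\in e}G_i\Bigr).
\]
In particular, the risks with at most $r$ inputs left out determine every $\tau(B)$ within a factor $|B|^\beta$.
\item[(b)] If $p\ge r+2$ and the trigger indices are defined, then for every nonempty $B$,
\[
\tau(B)\le r\,|B|^\beta p^{(r+1)/2}\,\Delta\,\max_{i\in B}\sqrt{\Ti}.
\]
\item[(c)] If $\Delta>0$, the $n$-th largest of the numbers $\pi(\{i\})$ is at most $2n^{-\alpha}$, where $\alpha=-\log_{r+1}(1-1/K)>0$.
\item[(d)] Let $1\le k<p$ and $N=8kr\binom{k+r}{r}$. A deterministic procedure, given only $p,k,r$, makes at most $1+\lceil3k\log p\rceil(N+1)^r$ refits of accuracy $\eta$ and returns a set $\hat S$ with $|\hat S|\le k$ and
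\[
R(\hat S)-R([p])\le (N+1)^\beta(\opt_k+4\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=r+1$.

(a) We use induction on $n$, the case $n\le r$ being trivial. If $n\ge m$, arrange the groups in $m$ bundles $B_1,\ldots,B_m$, each containing at least $\lfloor n/m\rfloor\ge n/(2m)$ groups. Let $B$ be their union. Inequality~\eqref{eq:H} with $D=[p]\setminus B$ gives $\tau(B)\le K\max_j\tau(B\setminus B_j)$. Each $B\setminus B_j$ consists of at most $n(1-\frac1{2m})$ groups, and $K(1-\frac1{2m})^\beta\le1$. This closes the induction.

(b) Let $\Delta_q=q(\emptyset)-q([p])$, so that $4\Var\,q(\gamma)\le\Delta_q^2$. If $1\le|u|\le r$, then $\gamma=[p]\setminus u$ with probability at least $p^{-r-1}$. Restoring an input $i\in u$ therefore lowers $q([p]\setminus u)$ by at most $p^{(r+1)/2}\Delta_q\sqrt{\Ti}$. Restoring the elements of $u$ one at a time gives
\[
q([p]\setminus u)-q([p])\le r\,p^{(r+1)/2}\Delta_q\max_{i\in u}\sqrt{\Ti}.
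\]
Multiply by $q([p]\setminus u)+q([p])\le q(\emptyset)+q([p])$ and apply (a) to the singletons of $B$.

(c) Taking $D=\emptyset$ in \eqref{eq:H} gives $\min_j\pi(B_j)\le(1-1/K)\,\pi(\bigcup_jB_j)$. Splitting repeatedly into $m$ equal parts shows that any $m^h$ inputs include one with $\pi(\{i\})\le(1-1/K)^h$. Take $h=\lfloor\log_mn\rfloor$.

(d) Refit once with all inputs, and give each input weight one. Perform at most $L=\lceil3k\log p\rceil$ rounds of the following steps.
\begin{enumerate}
\item Let $\Omega$ be the total weight. Call an input \emph{heavy} if its weight is at least $\Omega/N$, and \emph{light} otherwise. Make each heavy input a cell. Pack the light inputs into further cells, closing a cell as soon as its weight reaches $\Omega/N$. There are at most $N+1$ cells, and each light cell weighs less than $2\Omega/N$.
\item A \emph{test} is a nonempty union of at most $r$ cells. For each test $B$, refit without $B$ to obtain an estimate $\hat\tau(B)$ within $2\eta$ of $\tau(B)$.
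\item Find the least $t\ge0$ such that some set $S$ of at most $k$ heavy inputs meets every test with $\hat\tau>t$. Record $(S,t)$, and stop if $t=0$.
\item No set of at most $k$ heavy inputs meets all tests with $\hat\tau\ge t$. Choose an inclusion-minimal subfamily $\mathcal F$ of these tests with the same property. Double the weight of every light input in $\bigcup\mathcal F$.
\end{enumerate}
Return the recorded set with the smallest $t$. Each round has at most $(N+1)^r$ tests, which gives the number of refits.

In any round, $[p]\setminus S$ is a union of cells, and every test inside it has $\tau\le t+2\eta$. By (a),
\[
R(S)-R([p])\le(N+1)^\beta(t+2\eta).
\]
It remains to show that some round has $t\le\opt_k+2\eta$.

We first bound the growth of the weights. Let $E_1,E_2,\ldots$ be the sets of heavy inputs in the members of $\mathcal F$, so $|E_i|\le r$. By minimality there are sets $S_j$ of size at most $k$ such that $E_i\cap S_j=\emptyset$ if and only if $i=j$. The set-pairs inequality of \citet{bollobas1965} states that such a system has at most $\binom{k+r}{r}$ pairs. Hence at most $r\binom{k+r}{r}$ light cells are doubled, and $\Omega$ grows by a factor of at most $1+1/(4k)$.

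Now let $A$ attain $\opt_k$, and consider a round with $t>\opt_k+2\eta$. Each $B\in\mathcal F$ has $\tau(B)>\tau([p]\setminus A)$, so it meets $A$. The heavy inputs of $A$ do not meet all members of $\mathcal F$. Therefore a light input of $A$ is doubled. If this happened in all $L$ rounds, one input would be doubled at least $L/k$ times, and $2^{L/k}\le p\,e^{L/(4k)}$. Since $\log2-1/4>1/3$, this contradicts the choice of $L$.
\end{proof}

\paragraph{Relationship with existing methods}
Part (b) is a quantitative converse to the variable-selection property of \citet{vannucci2026}: inputs with sufficiently small trigger indices can be discarded together. Part (d) allows interactions of any order, does not enlarge the selected set, and has an approximation factor independent of $p$. Its reweighting idea comes from \citet{clarkson1995} and \citet{bronnimann1995}. The passage from one inequality to a power law in (c) parallels the classical argument that $B$-convex Banach spaces have nontrivial type \citep{pisier1973}.

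\subsection{Sharpness and Infinite Redundancy}
\label{sec:infinite}

Lower bounds require a class rich enough for one redundant example to be reused.

\begin{assumption}[Closure]
\label{ass:closed}
The risk functions of $\M$ are stable under convex combinations with a common $p$, and under the substitutions
\begin{equation}
R'(S)=R\Bigl(D\cup\bigcup_{j:\,A_j\subseteq S}B_j\Bigr),\qquad S\subseteq[p'],
\label{eq:subst}
\end{equation}
where $D,B_1,\ldots,B_m\subseteq[p]$ are disjoint and $A_1,\ldots,A_m\subseteq[p']$ are nonempty.
\end{assumption}

Let $\I(\ell)$ be the class of all models with loss $\ell$ whose inputs are independent given $W$, and write $r(\ell)=r(\I(\ell))$.

\begin{lemma}
\label{lem:closed}
For every loss, $\I(\ell)$ satisfies Assumption~\ref{ass:closed}. It satisfies $(H_m)$ if and only if, for some $K$, all unstratified models with $m$ independent inputs satisfy
\begin{equation}
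R(\emptyset)-R([m])\le K\max_j\{R(\{j\})-R([m])\}.
\label{eq:simple}
\end{equation}
\end{lemma}

\begin{proof}
A convex combination is obtained by adding to $W$ a label that selects the model. For \eqref{eq:subst}, move $X_D$ into $W$ and drop the inputs outside the groups $B_j$. Represent $X_{B_j}=F_j(W,U_j)$, where the $U_j$ are independent, uniform on $[0,1)$ and independent of $W$. Draw $Y$ from its conditional law given $W$ and the groups. Write $U_j=\sum_{i\in A_j}U_{ji}\bmod1$ with independent uniform $U_{ji}$, and let $X_i'=(U_{ji})_{j:\,i\in A_j}$. The new inputs are independent. Given $(W,X'_S)$, the $U_j$ with $A_j\subseteq S$ are known, and the others remain independent and uniform. This gives \eqref{eq:subst}.

Inequality~\eqref{eq:simple} is a case of \eqref{eq:H}. Conversely, condition on $(W,X_D)$ and regard each $X_{B_j}$ as one input. By measurable selection, the risks in \eqref{eq:H} are averages of the conditional risks. Bound the maximum in \eqref{eq:simple} by the sum and average. This gives \eqref{eq:H} with constant $mK$.
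\end{proof}

\begin{theorem}
\label{thm:infinite}
Let $\M$ satisfy Assumption~\ref{ass:closed}, let $r=r(\M)$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] Suppose $r<p<\infty$. For every deterministic procedure making fewer than $\binom pr-1$ refits of accuracy $\varepsilon\Delta$, two models in $\M$ with the same $\Delta>0$ can give it the same answers, although some set $u$ has $\tau(u)\ge\Delta/\binom pr$ in one and $\tau(u)\le\varepsilon\Delta$ in the other.
\end{enumerate}
If $r=\infty$, the following statements hold.
\begin{enumerate}
\item[(b)] For every nondecreasing $v:2^{[p]}\to[0,1]$ with $v(\emptyset)=0$ and $v([p])=1$, some model in $\M$ has $(1-\varepsilon)v\le\pi\le v$. If $\M=\I(\ell)$ and $v$ takes only the values $0$ and $1$, the model can be unstratified.
\item[(c)] For $p=2h\ge4$, some model has a set $B$ of $h$ inputs with $\tau(B)=\Delta$ and $\Ti\le3/\binom{2h}{h+1}$ for every $i\in B$.
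\item[(d)] Let $1\le k\le s<p$. For every randomized procedure that makes $Q$ refits of accuracy $\varepsilon\Delta$ and returns at most $s$ inputs, there are a model with $\Delta>0$ and $\opt_k\le\varepsilon\Delta$, and valid answers, for which
\[
P\{R(\hat S)=R(\emptyset)\}\ge1-(Q+1)\binom sk\Big/\binom pk .
\]
\end{enumerate}
For $\M=\I(\ell)$, the models in (c) and (d) can be unstratified.
\end{theorem}

\begin{proof}
We begin with (b). Let $v$ take only the values $0$ and $1$, and let $A_1,\ldots,A_m$ be the minimal sets on which it equals $1$. Whenever $(H_m)$ fails, there are a model and disjoint sets such that
\[
R(D\cup B_j)-R(D^+)<\varepsilon\{R(D)-R(D^+)\}\qquad\text{for all }j.
\]
The substitution \eqref{eq:subst} then has $(1-\varepsilon)v\le\pi\le v$. For $\I(\ell)$, Lemma~\ref{lem:closed} lets us start from an unstratified model with $D=\emptyset$, and its construction introduces no stratum. A general $v$ is a convex combination of the indicators of its upper level sets. Mix the corresponding models with probabilities proportional to these coefficients divided by their values of $\Delta$.

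(a) Since $(H_r)$ fails, the same construction applies to $v_u(S)=\mathbf 1\{S\cap u\ne\emptyset\}$ for $|u|=r$. Take these models to be relabelings of one another. Their mixtures with weights $(w_u)$ all have the same $R([p])$ and $\Delta$, and satisfy
\[
0\le\tau(B)/\Delta-\sum_{u\subseteq B}w_u\le\varepsilon .
\]
Answer a query $S$ with $R([p])+\Delta\sum_{u\cap S=\emptyset}w_u$, using uniform weights. The answers and the condition $\sum w_u=1$ impose fewer than $\binom pr$ linear constraints. Move the weights in a direction preserving these constraints until one weight $w_u$ vanishes. The initial and final mixtures are the required models.

(c) Let $B=[2h]\setminus[h]$, and let $v(S)=1$ exactly when $S\supseteq[h]$ and $S\cap B\ne\emptyset$. The models of (b) have $\tau(B)=\Delta$. The ratio $\{q(S)-q([p])\}/\{q(\emptyset)-q([p])\}$ equals $1$ where $v=0$ and is at most $\sqrt\varepsilon$ where $v=1$. As $\varepsilon\to0$, the trigger indices therefore converge to those computed with $v$ in place of $q$.

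Flipping $i\in B$ changes $v$ only at $[h]$ and $[h]\cup\{i\}$. These sets have total probability at most $2/\{(p-2)\binom{2h}{h+1}\}$. The sets of size $p-1$ show that each value of $v$ has probability at least $1/\{2(p-2)\}$, so $4\Var\,v(\gamma)\ge1/(p-2)$. The limiting index is thus at most $2/\binom{2h}{h+1}$.

(d) For $|A|=k$, let $v_A(S)=1$ exactly when $A\subseteq S$ or $|S|>s$. Use (b) for one $A$ and relabel to obtain the others. Answer a query with $R(\emptyset)-\Delta v_A(S)$, and draw $A$ uniformly. Fix the randomness of the procedure, and consider the run in which every query of size at most $s$ receives the answer $R(\emptyset)$. Its small queries and its output form at most $Q+1$ sets, each containing $A$ with probability at most $\binom sk/\binom pk$. If none contains $A$, this is the actual run, and its output has $\pi(\hat S)=0$. Averaging yields a fixed $A$ with the stated property.
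\end{proof}

Under Assumption~\ref{ass:closed}, Theorems~\ref{thm:finite} and~\ref{thm:infinite} form a dichotomy. For fixed $k$, either $O(\log p)$ refits select $k$ inputs within a constant factor of the best excess risk, or order $p^k$ refits are needed to guarantee any improvement over using no input. In the first case, $r$ is also the exact exponent of $p$ in the number of refits needed to approximate all of $\tau$ deterministically within a polynomial factor.

\paragraph{Relationship with existing methods}
The modular sums in Lemma~\ref{lem:closed} are the standard secret-sharing construction for a monotone access structure \citep{benaloh1990}. Part (b) differs from the realization theorem of \citet{cover1977} in allowing the inputs to be independent, and from the reductions of \citet{chen2016} in fixing the loss in advance. Together with Theorem~\ref{thm:finite}(c), it identifies exactly the losses for which such realizations exist.

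\section{Redundancy Numbers of Losses and Input Laws}
\label{sec:values}

The first three subsections concern $\I(\ell)$. By Lemma~\ref{lem:closed}, it suffices there to study \eqref{eq:simple}.

\subsection{Convex Regression Losses}

\begin{theorem}
\label{thm:regression}
Let $\ell(a,y)=\rho(y-a)$ for $a,y\in\mathbb R$, where $\rho\ge0$ is convex, $\rho(0)=0$, and $\rho(x)\to\infty$ as $|x|\to\infty$. If $c\le\rho''\le C$ in the sense of distributions for some $0<c\le C<\infty$, then $r(\ell)=1$. Otherwise $r(\ell)=\infty$.
\end{theorem}

\begin{proof}
Suppose $c\le\rho''\le C$, and let $f(X)$ minimize $a\mapsto\E[\rho(Y-a)\mid X]$. The conditional excess risk of $a$ lies between $c(a-f)^2/2$ and $C(a-f)^2/2$. Hence $f\in L^2$, and $\tau(B)$ lies between $c/2$ and $C/2$ times $\E\Var(f\mid X_{[p]\setminus B})$. For two independent inputs, the Efron--Stein inequality states that $\Var f\le\E\Var(f\mid X_1)+\E\Var(f\mid X_2)$. This gives \eqref{eq:simple} with $m=2$ and $K=2C/c$.

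Conversely, suppose \eqref{eq:simple} holds for some $m\ge2$.

\emph{Step 1: the slope of $\rho$ is bounded at both ends or at neither.}
Otherwise, after a reflection, $\rho(L)/L\to b\in(0,\infty)$ and $\rho(-L)/L\to\infty$ as $L\to\infty$. Take Bernoulli$(\theta)$ inputs, with $Y=0$ if they all equal one and $Y=L$ otherwise. Then $R([m])=0$ and
\[
R(\{j\})\le\theta\rho(L),\qquad
R(\emptyset)\ge\min\{(1-\theta^m)\rho(L/2),\ \theta^m\rho(-L/2)\}.
\]
Letting $L\to\infty$ in \eqref{eq:simple} gives $1-\theta^m\le2K\theta$, which is false for small $\theta$.

\emph{Step 2: noise laws have comparable curvature.}
Let $\xi$ have a smooth compactly supported density. Fix $\sigma>0$, and put $\tilde\rho(x)=\E\rho(x+\sigma\xi)$ and $\psi=\tilde\rho'$. Call a finitely supported variable $Z$ \emph{centered} if $\E\psi(Z)=0$, and call $\E\psi'(Z)$ its \emph{curvature}. For centered $Z_0,Z_1$ with curvatures $\kappa_0,\kappa_1$, the functions
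\[
\phi_i(t)=\E\tilde\rho(Z_i+t)-\E\tilde\rho(Z_i)=\kappa_it^2/2+o(t^2)
\]
are convex and nonnegative. Let the inputs be uniform signs, with all variables independent. Set $Y=Z_1+\sigma\xi+\delta X_1$ if all signs agree, and $Y=Z_0+\sigma\xi$ otherwise. The predictor $\delta X_j$ gives $R(\{j\})-R([m])\le\max\phi_0(\pm\delta)$. Any constant is at distance at least $\delta$ from one of $\pm\delta$, so $R(\emptyset)-R([m])\ge2^{-m}\min\phi_1(\pm\delta)$. Letting $\delta\downarrow0$ gives $\kappa_1\le2^mK\kappa_0$.

\emph{Step 3: pointwise bounds.}
Since $\psi$ takes both signs, some centered variable has positive curvature. All curvatures therefore lie in an interval $[c_\sigma,C_\sigma]$ with $c_\sigma>0$ and $C_\sigma=2^mKc_\sigma$. For $\psi(x)<0<\psi(y)$, the centered law on $\{x,y\}$ gives
\begin{equation}
c_\sigma\le\frac{\psi(y)\psi'(x)+|\psi(x)|\psi'(y)}{\psi(y)+|\psi(x)|}\le C_\sigma .
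\label{eq:curv}
\end{equation}
If $\psi$ were bounded, $\psi'$ would have lower limit zero at both ends, contradicting \eqref{eq:curv}. By Step 1, $\psi$ is unbounded at both ends. Letting $y\to\infty$ or $x\to-\infty$ in the upper bound gives $\psi'\le C_\sigma$ wherever $\psi\ne0$. The same limits in the lower bound then give $\psi'\ge c_\sigma$. At a zero of $\psi$ both bounds hold because the point mass is centered.

Finally let $\sigma\to0$. For a fixed large $t$, the second difference $\tilde\rho(t)+\tilde\rho(-t)-2\tilde\rho(0)$ lies in $[c_\sigma t^2,C_\sigma t^2]$ and has a finite positive limit. Thus $c_\sigma$ has a subsequential limit $c\in(0,\infty)$, and $c\le\rho''\le2^mKc$.
\end{proof}

Squared and expectile losses therefore have $r=1$. Quantile and Huber losses, and $|y-a|^s$ for every $s\ge1$ other than $2$, have $r=\infty$. Step 2 shows the mechanism. Input-dependent noise reweights the input space by the curvature of the conditional risk, and the reweighted inputs need not be independent.

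\subsection{Binary Responses}

For $Y\in\{0,1\}$ and any space of predictions, let $H(x)=\inf_a\{x\ell(a,1)+(1-x)\ell(a,0)\}$. This function is concave and upper semicontinuous on $[0,1]$, hence continuous. We exclude affine $H$, for which $\Delta=0$ in every model. Put
\[
\Gamma_{z,x}(w)=\frac{H((1-w)z+wx)-(1-w)H(z)-wH(x)}{w},\qquad 0<w\le1 .
\]

\begin{theorem}
\label{thm:binary}
If there is $C<\infty$ such that
\begin{equation}
\Gamma_{z,x}(w^2)\le C\,\Gamma_{z,x}(w)\qquad\text{for all }z,x\in[0,1],\ w\in(0,1),
\label{eq:crit}
\end{equation}
then $r(\ell)=1$. Otherwise $r(\ell)=\infty$.
\end{theorem}

\begin{proof}
Suppose \eqref{eq:simple} holds for some $m\ge2$. Take Bernoulli$(\theta)$ inputs, and let $P(Y=1\mid X)$ be $x$ if they all equal one and $z$ otherwise. Then $R(S)-R([m])=\theta^m\Gamma_{z,x}(\theta^{m-|S|})$. Consequently $\Gamma_{z,x}(w^{m/(m-1)})\le K\Gamma_{z,x}(w)$ for all $w$. By concavity $\Gamma_{z,x}$ is nonincreasing, so finitely many iterations give \eqref{eq:crit}.

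Now assume \eqref{eq:crit} with $C\ge2$. The symbol $\lesssim$ hides constants depending only on $C$. Let $\mu$ be the measure $-H''$ on $(0,1)$, so that $H(x)$ differs from $\int\{\min(x,t)-xt\}\mu(dt)$ by an affine function. With $\sigma=(t-z)/(x-z)$,
\[
\Gamma_{z,x}(w)=|x-z|\int k_w(\sigma)\,\mu(dt),\qquad
k_w(\sigma)=\min\{\sigma(1-w)/w,\ 1-\sigma\}_+ .
\]
For an interval $I=[x,y]$ write $J(I)=J(x,y)=J(y,x)=\int\min(t-x,y-t)_+\,\mu(dt)$. This quantity increases with the interval.

\emph{Step 1: doubling.}
Take $w=1/C$ and $\sigma_0=w^2/2$. For $\sigma\in[0,1]$,
\[
\min(\sigma,1-\sigma)\le k_{w^2}(\sigma)-Ck_w(\sigma)+\frac{C+1}{\sigma_0}\min(\sigma-\sigma_0,1-\sigma)_+ .
\]
Indeed, for $\sigma\le w^2$ the first two terms on the right total $\sigma(1-w)/w\ge\sigma$, and for $\sigma\ge w^2$ the last term is at least $(C+1)(1-\sigma)$. Integrating and using \eqref{eq:crit} gives $J(z,x)\lesssim J(z+\sigma_0(x-z),x)$. So removing a fraction at most $\sigma_0$ from either end of an interval costs a constant factor. By iteration,
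\begin{equation}
J(I)\lesssim J(I')\qquad\text{if } I'\subseteq I\subseteq[0,1]\text{ and }|I|\le8|I'|.
\label{eq:doubling}
\end{equation}
It follows that $J(x,z)\lesssim J(x,y)+J(y,z)$ and that $\mu$ charges every open interval. Also $\mu$ has no atoms, since for small $h$,
\[
h\mu(\{t\})\le J(t-h,t+h)\lesssim J(t,t+h)\le h\mu((t,t+h)).
\]

\emph{Step 2: growth of $\mu$.}
We claim that
\begin{equation}
\mu((y,t))\lesssim\mu((t,t^2/y))\qquad\text{if }0<y<t\text{ and }t^2/y\le1 .
\label{eq:growth}
\end{equation}
If $t\le2y$, put $h=t-y$. Then $t+h\le t^2/y$ and
\[
h\mu((y,t))\le J(y-h,t+h)\lesssim J(t,t+h)\le h\mu((t,t+h)).
\]
If $t>2y$, apply \eqref{eq:crit} with $z=0$, $x=t^2/y$ and $w=y/t$ to obtain
\[
\mu((y,t))\lesssim\frac1t\int_0^tu\,\mu(du)+\mu((t,x)).
\]
The integral is at most $J(0,2t)\lesssim J(t,2t)\le t\mu((t,x))$, which proves the claim.

\emph{Step 3: using independence.}
Take two independent inputs. Let $g=P(Y=1\mid X_1,X_2)$, $g_j=\E[g\mid X_j]$ and $y=\E g$. We may assume $0<y<1$. Put $c(t)=\E(g-t)_+$, $c_j(t)=\E(g_j-t)_+$ and $e=2c-c_1-c_2\ge0$. The representation of $H$ gives
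\[
\varepsilon:=\tau(\{1\})+\tau(\{2\})=\int e\,d\mu,\qquad
\Delta=U+V,
\]
where $U=\int_y^1c\,d\mu$ and $V=\int_0^y\E(t-g)_+\,\mu(dt)$. We must prove $\Delta\lesssim\varepsilon$.

Let $A_j=\{g_j>t\}$. For $s\ge t$,
\[
(g-t)(\mathbf 1_{A_1}+\mathbf 1_{A_2})\le(g-t)_++(g-s)_++(s-t)\mathbf 1_{A_1\cap A_2}.
\]
Taking expectations yields
\begin{equation}
c(t)-c(s)\le e(t)+(s-t)P(g_1>t)P(g_2>t).
\label{eq:chain}
\end{equation}
Let $M(t)=\mu((y,t))$, which is continuous and strictly increasing. By \eqref{eq:growth} there is $b>1$, depending only on $C$, with $M(t^2/y)\ge bM(t)$ whenever $t^2/y\le1$. For $t\in(y,1)$ define $s(t)$ by $M(s(t))=\min\{bM(t),M(1)\}$. Then $t\le s(t)\le\min(1,t^2/y)$. Markov's inequality $P(g_2>t)\le y/t$ gives
\[
(s(t)-t)P(g_2>t)\le\min(t-y,1-t).
\]
Since $c(1)=0$, a change of variables gives $\int_y^1c(s(t))\,\mu(dt)=U/b$. For $x>y$,
\[
\int_y^x\min(t-y,1-t)\,\mu(dt)\le J\bigl(y,\min(1,2x-y)\bigr)\lesssim J(y,x).
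\]
Integrating \eqref{eq:chain}, and using $U\le\Delta<\infty$, we obtain the first of the bounds
\begin{equation}
U\lesssim\varepsilon+\E[J(y,g_1);\,g_1>y],\qquad
V\lesssim\varepsilon+\E[J(y,g_1);\,g_1<y].
\label{eq:UV}
\end{equation}
The second follows by exchanging the two labels, which preserves \eqref{eq:crit}.

\emph{Step 4: $\E J(y,g_1)\lesssim\varepsilon$.}
We have $c(t)-c_j(t)=\E[(g-t)_+-(g-t)\mathbf 1_{A_j}]$. The integrand is nonnegative, and equals $|g-t|$ when $t$ lies strictly between $g$ and $g_j$. Hence $\E J(g,g_j)\le\varepsilon$, and so $\E J(g_1,g_2)\lesssim\varepsilon$. Exchanging labels if necessary, assume $P(g_2\le y)\ge1/2$. By independence, $\E[J(y,g_1);g_1>y]\le2\E J(g_1,g_2)$. Thus $U\lesssim\varepsilon$ by \eqref{eq:UV}.

Let $d=\E(g_1-y)_+$. If $d=0$, then $g_1=y$ and the step is complete. Otherwise $c(t)\ge c_1(t)\ge y+d-t$ for $t\ge y$, so $J(y,y+d)\le U$. By \eqref{eq:doubling}, $J(y,g_1)\lesssim\varepsilon$ on the event $|g_1-y|\le4d$. This event is independent of $g_2$, and has probability at least $1/2$ because $\E|g_1-y|=2d$. On it, $J(y,g_2)\lesssim\varepsilon+J(g_1,g_2)$. Therefore $\E J(y,g_2)\lesssim\varepsilon$, and then
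\[
\E J(y,g_1)\lesssim\E J(y,g_2)+\E J(g_1,g_2)\lesssim\varepsilon.
\]
Together with \eqref{eq:UV}, this proves $\Delta\lesssim\varepsilon$.
\end{proof}

The Brier and logarithmic losses have $r=1$, by the subadditivity of variance and entropy. Step 1 shows that any corner of $H$ forces $r=\infty$. This covers zero--one loss, hinge loss, and every nontrivial binary decision problem with finitely many actions. Smoothness in the interior is not enough. The exponential loss has $H(x)=2\sqrt{x(1-x)}$, so $\Gamma_{0,1}(w)\sim2w^{-1/2}$ as $w\to0$ and \eqref{eq:crit} fails.

\subsection{Responses with Several Acceptable Labels}

The last two theorems might suggest that independent inputs allow only the values $1$ and $\infty$. Suppose, however, that the response lists $n$ acceptable labels, $Y=(Y_1,\ldots,Y_n)\in\mathbb N^n$. A prediction is a strictly positive probability mass function $a$ on $\mathbb N$, with loss
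\[
\ell_n(a,y)=-2\log\Bigl(\frac1n\sum_{i=1}^n\sqrt{a(y_i)}\Bigr).
\]
For $n=1$ this is the logarithmic loss.

\begin{theorem}
\label{thm:every}
For every $n\ge1$, $r(\ell_n)=n$.
\end{theorem}

\begin{proof}
Let $X_1,\ldots,X_n$ be independent and uniform on $[N]$, and let $Y=X$. Then $0\le R([n])\le R(\{j\})\le2\log n$, whereas Jensen's inequality gives $R(\emptyset)\ge\log N$. Hence $(H_n)$ fails.

Now take $m=n+1$ independent inputs and predictors $a_j=a_j(X_j)$. Let $\bar a=m^{-1}\sum_j\E a_j$. Fix a small $0<\delta\le1/(8m)$, depending only on $n$. At each label define
\[
z_j=\sqrt{a_j/\bar a},\qquad
F=\frac{1-\delta}m\sum_jz_j^2+\delta\binom m2^{-1}\sum_{j<l}z_j^2z_l^2 .
\]
The numbers $\E z_j^2$ have average one, so their pairwise products have average at most one. By independence $\E F\le1$. Thus the total mass $\Omega$ of $\bar aF$ has $\E\Omega\le1$. Put $a^*=\bar aF/\Omega$. We show that, pointwise,
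\begin{equation}
\delta\,\ell_n(\bar a,Y)+\ell_n(a^*,Y)\le\frac{1+\delta}m\sum_j\ell_n(a_j,Y)+\log\Omega .
\label{eq:pointwise}
\end{equation}
Using $\log\Omega\le\Omega-1$, taking expectations and optimizing over the $a_j$ then gives \eqref{eq:simple} with $K=(1+\delta)/\delta$.

Let $z_{ij}$ and $F_i$ be the values at the label $Y_i$, and let $w_i\propto\sqrt{\bar a(Y_i)}$ sum to one. Put $Z_j=\sum_iw_iz_{ij}$, and let $Z\ge G$ be the arithmetic and geometric means of $Z_1,\ldots,Z_m$. Inequality~\eqref{eq:pointwise} is equivalent to
\[
\Psi:=\sum_iw_i\sqrt{F_i}\ge G^{1+\delta}.
\]

At a single label write $z_j=z(1+e_j)$, where $z$ is the mean of the $z_j$, and let $v=m^{-1}\sum_je_j^2$. If all $|e_j|\le1/2$, then $\log(1+e_j)\ge e_j-e_j^2$, and the arithmetic--geometric mean inequality gives
\[
F\ge\{z^2(1+v)\}^{1-\delta}\{z^4e^{-4v}\}^\delta\ge z^{2+2\delta}.
\]
The last step uses $v\le1/4$ and $\delta\le1/16$. Otherwise $v\ge1/(4m)$ and $F\ge\lambda^2z^2$, where $\lambda^2=(1-\frac1{8m})(1+\frac1{4m})>1$. In both cases $\sqrt F\ge\phi(z)$, where $\phi$ is the increasing convex function with $\phi(0)=0$ and $\phi'(z)=\min\{(1+\delta)z^\delta,\lambda\}$. By Jensen's inequality, $\Psi\ge\phi(Z)\ge\phi(G)$. This settles the case
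\[
G\le G_0:=\{\lambda/(1+\delta)\}^{1/\delta}.
\]
Since $F\ge(1-\delta)z^2$, we also have $\Psi\ge Z/2$, which settles the case $Z\ge2G^{1+\delta}$.

In the remaining case every $Z_j$ is at most $2mG^{1+\delta}$. Their product is $G^m$, so every $Z_j$ is at least $(2m)^{-n}G^{1-n\delta}$. For each $j$ choose $i$ with $w_iz_{ij}\ge Z_j/n$. As $m>n$, two indices $j,l$ choose the same $i$. Therefore
\[
\Psi\ge\frac{\sqrt\delta}m\,w_iz_{ij}z_{il}\ge\frac{\sqrt\delta\,Z_jZ_l}{mn^2}\ge c_n\sqrt\delta\,G^{2-2n\delta},
\]
with $c_n>0$ depending only on $n$. The threshold $G_0$ grows exponentially in $1/\delta$, so we may choose $\delta$ with $G_0\ge1$ and $c_n\sqrt{\delta G_0}\ge1$. Since $G>G_0$ and $1-(2n+1)\delta\ge1/2$, we obtain $\Psi\ge G^{1+\delta}$.
\end{proof}

\subsection{Dependency Structures}

We return to squared loss and allow dependent inputs. For an integer $d\ge0$ and $0<\lambda\le\Lambda$, let $\mathcal G(d,\lambda,\Lambda)$ be the class of unstratified models with squared loss in which $X$ is centered Gaussian, all eigenvalues of its covariance are at most $\Lambda$, and at most $d$ of them are below $\lambda$. The covariance may be singular. The response is any square-integrable variable, so the regression function need not be linear.

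\begin{theorem}
\label{thm:gauss}
The class $\mathcal G(d,\lambda,\Lambda)$ has redundancy number $d+1$. It satisfies $(H_{d+2})$ with $K=(d+2)\Lambda/\lambda$.
\end{theorem}

\begin{proof}
If $Y=X_1=\cdots=X_{d+1}$ has variance $\lambda/(d+1)$, the model belongs to the class and violates $(H_{d+1})$.

Let $m=d+2$ and fix disjoint $D,B_1,\ldots,B_m$. The residuals $X_i-\E[X_i\mid X_D]$, $i\in\bigcup_jB_j$, are independent of $X_D$. Let $\mathcal H$ be their linear span in $L^2$, which we may assume nonzero. Let $P_j$ be the orthogonal projection onto the span of the residuals from $B_j$. We claim that
\begin{equation}
\nu:=\Bigl\|\sum_jP_j\Bigr\|\le m-\lambda/\Lambda .
\label{eq:norm}
\end{equation}
Take a unit vector $h\in\mathcal H$ with $\nu=\sum_j\|P_jh\|^2$. If some $P_jh$ vanishes, then $\nu\le m-1$. Otherwise let $Z_j=P_jh/\|P_jh\|$, and let $G$ be the correlation matrix of the $Z_j$. Then $\nu=\sum_j\langle h,Z_j\rangle^2$ is at most the largest eigenvalue of $G$.

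Each $Z_j$ is the residual of $b_j^\top X$ for some $b_j$ supported on $B_j$, and $1\le\Var(b_j^\top X)\le\Lambda|b_j|^2$. Thus $Z_j=u_j^\top X$, with $u_j-b_j$ supported on $D$, and $|\sum_jc_ju_j|^2\ge|c|^2/\Lambda$ for all $c\in\mathbb R^m$. Require $\sum_jc_ju_j$ to be orthogonal to the covariance eigenvectors with eigenvalue below $\lambda$. This leaves a space of vectors $c$ of dimension at least two, on which $c^\top Gc\ge(\lambda/\Lambda)|c|^2$. The second eigenvalue of $G$ is therefore at least $\lambda/\Lambda$. Since $G$ has trace $m$, \eqref{eq:norm} follows.

The square-integrable functions of the residuals decompose orthogonally into the symmetric tensor powers of $\mathcal H$. On the $k$-th power, conditional expectation given the residuals from $B_j$ acts as $P_j^{\otimes k}$ \citep[Chapter~4]{janson1997}. For $k\ge1$,
\[
\sum_jP_j^{\otimes k}\preceq\Bigl(\sum_jP_j\Bigr)\otimes I^{\otimes(k-1)}\preceq\nu I .
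\]
Apply this to $\E[Y\mid X_{D^+}]$ for each fixed value of $X_D$, and average. We obtain
\[
\sum_j\{R(D)-R(D\cup B_j)\}\le\nu\{R(D)-R(D^+)\}.
\]
By \eqref{eq:norm}, $\sum_j\{R(D\cup B_j)-R(D^+)\}\ge(\lambda/\Lambda)\{R(D)-R(D^+)\}$, which gives \eqref{eq:H}.
\end{proof}

Invertible measurable transformations of individual inputs leave $R$ unchanged, so the result extends to the corresponding Gaussian copula models. With $d$ near-collinearities, leaving out up to $d+1$ inputs at a time is enough for screening in the sense of Theorem~\ref{thm:finite}(a). Leaving out at most $d$ can miss the whole signal.

\section{Conclusion}
\label{sec:conclusion}

The redundancy number links the three questions of \citet{vannucci2026} for loss-based measures. In a closed class, the variable-selection property of the trigger index has a converse with polynomial loss exactly when $r$ is finite. For Gaussian inputs with bounded spectrum, each near-collinearity raises the required order of deletion by one in the worst case. The targeted feature of the output also matters: with independent inputs, means and expectiles under their usual losses admit approximate selection from logarithmically many refits, while quantiles do not.

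Some limitations should be kept in mind. The selection procedure needs accurate refits on large predictor sets, and we have not optimized its powers of $k$. The negative results are worst-case statements about normalized profiles, and their constructions may have a weak signal relative to the noise. The negative half of Theorem~\ref{thm:regression} allows input-dependent noise, and we do not claim it for the smaller class $Y=f(X)+\varepsilon$ with independent errors.

Two questions remain open. We do not know whether the stratum variable can always be removed from Theorem~\ref{thm:infinite}(b) for profiles with values other than $0$ and $1$. We also do not know whether a loss with finitely many response values, or with a convex scalar prediction problem, can have $1<r(\ell)<\infty$.

\end{document}
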